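# When Mean Influence Error Bounds the Value Loss: A Classification for Exogenous Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based abstraction lets an agent plan in a small local model, with a learned predictor standing in for the rest of the system. The loss bounds of Congeduti, Mey and Oliehoek depend on the predictor's largest error over local histories, and they ask whether an expectation can replace this maximum. We answer the question when the influence sources are exogenous, each action selects one of finitely many known memoryless sensors, and the predictor is the filter of some source process. If one sensor is *less noisy* than all the others, the excess mean cross entropy under that sensor bounds the value loss, with no coverage coefficient. For every other sensor set, some reward and predictor defeat every test policy: a suitable source process makes the mean error exponentially small in the horizon, while the loss remains a quarter of the return range. For the mean $L^1$ error, the best exponent in a loss bound with a subexponential constant is either $0$ or lies in $[1/2,1]$. All these values occur.

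## 1 Introduction

An agent in a large system often interacts with it through only a few variables. Influence-based abstraction (IBA) [11] exploits this by keeping a local model and predicting the external variables that act on it, the *influence sources*. The prediction is conditioned on a part of the local history called the *d-set*.

Congeduti, Mey and Oliehoek [3] bound the value lost by planning with an approximate influence $\hat I$ in place of the exact influence $I$. For horizon $h$ and rewards bounded by $|R|$, the loss is at most

$$2h^2|R|\max_{t,d^t}\|I^t(\cdot|d^t)-\hat I^t(\cdot|d^t)\|_1\;\le\;2h^2|R|\max_{t,d^t}\sqrt{2D\big(I^t(\cdot|d^t)\,\|\,\hat I^t(\cdot|d^t)\big)},\tag{1}$$

where $D$ is the KL divergence. Training and testing control only mean errors. The authors therefore suggest replacing the maximum by an expectation over sampled d-sets, and leave this open.

We study the question in a setting that looks favorable: the agent has no effect on the rest of the system. Its actions determine only its local rewards and dynamics and how it perceives the sources. Even here the answer depends sharply on the local model.

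For finite sets of known memoryless sensors, and predictors induced by a source process, we contribute the following.

1. **A dichotomy for cross entropy.** If some sensor is less noisy than all others, the KL bound in (1) holds with a mean and improves by a factor $\sqrt h$. Otherwise a mean error of $e^{-\Omega(h)}$ is compatible with constant loss, even if the test policy is chosen after seeing the predictor (Theorems 1 and 2).
2. **Small counterexamples.** In the second case, an external system with a constant number of states already gives a nearly exponential gap against any exploratory policy fixed in advance (Theorem 3).
3. **All possible $L^1$ exponents.** The best power of the mean $L^1$ error in a loss bound ranges over exactly $\{0\}\cup[1/2,1]$. We characterize the values $0$ and $1$ (Theorems 4 and 6).
4. **A dichotomy for learning.** The less noisy condition also separates polynomial from exponential worst-case sample complexity, for learning in a finite realizable class from local trajectories (Theorem 5).

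## 2 Related Work

The later IBA bound of Suau et al. [16] also assumes a small error at every history. General results convert mean errors into value guarantees under coverage conditions [1], or under belief coverage and revealing conditions in POMDPs [19]. Our upper bounds assume nothing about the source process, and the test policy uses a single action.

Exponential lower bounds for POMDPs are known from constructions in which actions steer the hidden state [8, 14], and for particular history-dependent logging policies [6]. In ours the hidden process ignores the agent. They apply to every sensor set outside the positive case. When exogenous inputs are recorded, one can learn from them directly [15, 18], as we discuss in Section 5.5.

Our tools come from information theory. The less noisy order is due to Körner and Marton [7]; see also [9]. Lemma 1 adapts its known tensorization argument [12] to feedback policies and other divergences.

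The closest antecedent of Theorem 2 is the result of Csiszár and Körner [4] that secrecy capacity vanishes exactly when the eavesdropper's channel is less noisy than the receiver's. Our "eavesdropper", the test policy, owns all the receiver's sensors and selects them adaptively. We handle this with a connectedness argument and a secret reading schedule, the latter reminiscent of Maurer's cipher [10]. We also use Hayashi's soft-covering estimate [5] and the polarization method of Sahai and Vadhan [13].

## 3 Background

### 3.1 Influence with Exogenous Sources

**Definition 1 (Sensing model).** Let $Y\supseteq\{0,1\}$, $A$ and $O$ be finite sets. Each action $a\in A$ has a known stochastic matrix $W_a(o|y)$, its *sensor*. The horizon is $h=n+1$.

- The external system draws the sources $y^{1:h}$ from an arbitrary *source law* $P$ on $Y^h$.
- At stage $t\le n$ the agent chooses $a^t$ and reads the influence destination $o^t\sim W_{a^t}(\cdot|y^t)$.
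- At stage $h$ it takes a final decision and then reads $o^h=y^h$.

The return is a known function of the local trajectory, with values in an interval of length $G$.

Only-locally affected factors are allowed. Their noise and the policy's randomization form a seed independent of the sources. Given the seed, the policy is deterministic and the return is a function of $o^{1:h}$. We write $P^\pi$ for the law of $o^{1:h}$ under a deterministic policy $\pi$.

The d-set is $d^t=(a^j,o^j)_{j<t}$, and the exact influence is the filter

$$I^t(y|d^t)\;\propto\sum_{y^{1:h}:\,y^t=y}P(y^{1:h})\prod_{j<t}W_{a^j}(o^j|y^j).\tag{2}$$

It is defined arbitrarily on impossible d-sets.

### 3.2 Comparing Sensors

Distributions are row vectors and logarithms are natural. Put $D_a(q\|p)=D(qW_a\|pW_a)$.

**Definition 2 (Dominant sensor).** A sensor $\star\in A$ is

- *KL-dominant* if $D_a(q\|p)\le D_\star(q\|p)$ for all $a$ and all distributions $p,q$ on $Y$;
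- *$L^1$-dominant* if $\|fW_a\|_1\le\|fW_\star\|_1$ for all $a$ and all $f\in\mathbb R^Y$.

The first condition says that $\star$ is less noisy than every sensor [7]. The second is the comparison of experiments by two-action decision problems [2]. Both hold if every sensor can be simulated from the output of $\star$. We also write $\star$ for the policy that always uses this sensor.

### 3.3 A Rover with Three Antennas

We adapt the rover and satellite of [3]. At each stage the satellite broadcasts two bits, so $|Y|=4$. Narrow-band antenna $i\in\{1,2\}$ receives bit $i$, flipped with probability $(1-\rho)/2$, where $1/2\le\rho<1$. The wide-band antenna $\star$ receives both bits with probability $r$ and otherwise reports an erasure. The rover uses one antenna per stage. Section 7 solves this example.

## 4 Planning with Mean Error Guarantees

We consider *coherent* approximate influences: $\hat I$ is obtained through (2) from some source law $\hat P$. Our upper bounds need coherence, since it ties predictions at untested d-sets to the tested ones. Our lower bounds hold in spite of it.

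Let $\hat\pi^*$ be any optimal policy for $\hat I$. The value loss is $\mathrm{Loss}=\mathcal V^*-\mathcal V^{\hat\pi^*}$, evaluated from the start of an episode under $P$. Running a test policy $\mu$ in the true system gives the mean errors

$$\varepsilon_1(\mu)=\frac1h\sum_{t=1}^h\mathbb E^\mu\|I^t(\cdot|d^t)-\hat I^t(\cdot|d^t)\|_1,\qquad \varepsilon_{KL}(\mu)=\frac1h\sum_{t=1}^h\mathbb E^\mu D\big(I^t(\cdot|d^t)\,\|\,\hat I^t(\cdot|d^t)\big).$$

The second is the mean cross entropy of $\hat I$ minus that of $I$. Pinsker's inequality gives $\varepsilon_1\le\sqrt{2\varepsilon_{KL}}$. The test policy may not depend on the unknown $P$.

**Definition 3 (Loss exponent).** Call $\theta\ge0$ *valid* for a sensor set if there are constants $C_h=e^{o(h)}$ with the following property. For every horizon, return and coherent $\hat I$, some policy $\mu$ satisfies

$$\mathrm{Loss}\le C_h\,G\,\varepsilon_1(\mu)^\theta\quad\text{for all }P.$$

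The *loss exponent* $\theta^*$ is the supremum of the valid $\theta$.

All our lower bounds use one task, the **$\tau$-bet**, for which $G=2$. The final decision is to guess the bit $y^h$ or to abstain. A correct guess pays $1$, a wrong guess pays $-1$, and abstaining pays $\tau\in(0,1)$.

## 5 Theoretical Loss Bounds

Unspecified constants depend only on the sensors. Proofs are in Appendix A.

### 5.1 Bounds in the Mean

For nonnegative vectors let $\Phi(u,w)=\sum_i\phi(u_i,w_i)$, where $\phi$ takes values in $(-\infty,\infty]$. A one-step comparison of sensors extends to all feedback policies.

**Lemma 1.** Suppose $\Phi(uW_a,wW_a)\le\Phi(uW_\star,wW_\star)$ for all $a$ and all nonnegative $u,w$. Then $\Phi(P^\pi,Q^\pi)\le\Phi(P^\star,Q^\star)$ for all source laws $P,Q$ and all deterministic $\pi$.

**Theorem 1.** Consider a sensing model and a coherent $\hat I$.

(a) If $\star$ is $L^1$-dominant, then $\mathrm{Loss}\le Gh\,\varepsilon_1(\star)$.

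(b) If $\star$ is KL-dominant, then $\mathrm{Loss}\le G\sqrt{2h\,\varepsilon_{KL}(\star)}$ and $\mathrm{Loss}\le 2G\sqrt{h\,\varepsilon_1(\star)}$.

With $G=2h|R|$, part (a) is the first bound of (1) with a mean in place of the maximum. Part (b) gives $2h^{3/2}|R|\sqrt{2\varepsilon_{KL}(\star)}$.

### 5.2 KL Divergence Lower Bound

We now show that KL-dominance is necessary. The best sensor might conceivably vary with the predicted distribution, in which case a tester who knows $\hat I$ could follow it. The first step rules this out.

**Lemma 2.** Suppose no sensor is KL-dominant. Then there is a single full-support distribution $p$ such that, for every $v\in A$, some distribution $q_v$ satisfies $\max_aD_a(q_v\|p)>D_v(q_v\|p)$.

The second step hides a code in sources that appear independent with law $p$. A secret schedule of sensors decodes it.

**Theorem 2.** Suppose no sensor is KL-dominant. There are $c>0$ and a distribution $p$ such that the following holds for all large $h$. Take the $\frac14$-bet and $\hat P=p^{\otimes n}\otimes\mathrm{Unif}\{0,1\}$. There is a family $\mathcal F_h$ of $2^{O(h^2)}$ source laws such that

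1. every $P\in\mathcal F_h$ has $\mathrm{Loss}\ge1/2$;
2. for every policy $\mu$, the average of $\varepsilon_{KL}(\mu)$ over $P\in\mathcal F_h$ is at most $e^{-ch}$.

Thus no bound by a positive power of either mean error holds with a subexponential constant. The predictor in this counterexample does not even use its d-set.

The experiments of [3] collect data with a random policy. For uniform randomization the condition is more restrictive.

**Corollary 1.** Let $\mu$ choose sensors independently and uniformly. If every sensor is KL-dominant, Theorem 1(b) holds with $\mu$ in place of $\star$. Otherwise the conclusion of Theorem 2 holds for this $\mu$.

### 5.3 Small External Systems

The sources in Theorem 2 use $O(h)$ bits of hidden memory. If the exploratory policy is fixed before the predictor, as in Algorithm 1 of [3], constant memory is almost as harmful.

**Theorem 3.** Suppose no sensor is KL-dominant. There are constants $S$ and $c>0$ such that the following holds for all large $h$ and every policy $\mu$. Some laws $P,\hat P$, each generated by a time-varying hidden Markov model with at most $S$ states, have $\mathrm{Loss}\ge1/2$ in the $\frac14$-bet and

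$$\varepsilon_{KL}(\mu)\le\exp\Big(-\frac{c\,h}{\ln h\,(\ln\ln h)^2}\Big).$$

### 5.4 The $L^1$ Exponent

**Theorem 4.** For every finite sensor set:

1. if some sensor is $L^1$-dominant, then $\theta^*=1$;
2. if some sensor is KL-dominant but none is $L^1$-dominant, then $1/2\le\theta^*<1$;
3. if no sensor is KL-dominant, then $\theta^*=0$.

In (1) the KL bound is a consequence of the $L^1$ bound, which leads [3] to suggest $L^1$ training losses. For means this implication can fail. In case 2 the KL bound survives, although no linear $L^1$ bound with a subexponential constant exists.

### 5.5 Sample-Based Bounds

**Theorem 5.** Suppose $P$ belongs to a known finite class $\mathcal F$, and the learner observes only local trajectories.

(a) If $\star$ is KL-dominant, let $\hat P\in\mathcal F$ maximize the likelihood of $N$ episodes of $\star$. With probability at least $1-\delta$,

$$\mathrm{Loss}\le4G\sqrt{\ln(|\mathcal F|/\delta)/N}.$$

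(b) If no sensor is KL-dominant, take the task and class of Theorem 2, so that $\ln|\mathcal F|=O(h^2)$. Every learner using $N$ adaptively chosen episodes has expected loss at least $\frac12-(N+1)\sqrt{2he^{-ch}}$ for some $P\in\mathcal F$.

A global simulator that records $y^{1:h}$ acts as a noiseless sensor, which is always KL-dominant. Maximum likelihood on the recorded source sequences therefore achieves bound (a) for every sensor set. The data collected in [3] contain these sequences. The failure in Theorem 2 comes from scoring each source given the d-set, and scoring it given the earlier sources avoids it.

## 6 Multiagent Implications

Observation 1 of [3] certifies an approximate Nash equilibrium by checking each policy against an influence with small maximum error. Theorem 1 immediately gives a version in the mean.

**Observation 1.** Suppose that, given the other policies, each agent faces a sensing model with a KL-dominant sensor $\star$ and return range at most $G$. If each agent's policy is optimal for a coherent influence with $\varepsilon_{KL}(\star)\le\varepsilon$, the joint policy is a $G\sqrt{2h\varepsilon}$-Nash equilibrium.

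Without dominance this test is unsound. In Theorem 2, let a second agent with constant reward generate the sources. Abstaining then passes the test with error $e^{-ch}$, although the first agent gains at least $1/2$ by deviating.

## 7 Exact Evaluation of the Rover

To solve the example of Section 3.3 we use a form of Vajda's $\chi^\alpha$-divergence [17]:

$$\Phi_\alpha(u,w)=\sum_i|u_i-w_i|^\alpha(u_i+w_i)^{1-\alpha}.$$

Terms with $u_i=w_i=0$ are zero.

**Lemma 3.** Let $1\le\alpha\le2$ and $0<\rho<1$. Let $\mathsf S$ flip a bit with probability $(1-\rho)/2$, and let $\mathsf E$ erase it with probability $1-\rho^\alpha$. Then $\Phi_\alpha(u\mathsf S,w\mathsf S)\le\Phi_\alpha(u\mathsf E,w\mathsf E)$ for all nonnegative $u,w\in\mathbb R^2$.

The endpoints $\alpha=1,2$ correspond to the known degradation and less noisy thresholds [9, 12]. To our knowledge the intermediate cases are new.

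**Theorem 6.** In the rover model let $r=\rho^\alpha$ with $1\le\alpha\le2$. Every coherent $\hat I$ satisfies

$$\mathrm{Loss}\le\sqrt2\,G\,\big(h\,\varepsilon_1(\star)\big)^{1/\alpha}.$$

Conversely, for every $h$ there are a bet and a coherent $\hat I$ such that every policy $\mu$ admits a $P$ with $\mathrm{Loss}\ge\rho^n/2$ and $h\varepsilon_1(\mu)\le\rho^{\alpha n}$. Over the whole range of $r$:

| Wide-band reception | $\theta^*$ | Mean cross entropy |
|---|---|---|
| $r\ge\rho$ | $1$ | bounds the loss |
| $\rho^2\le r<\rho$ | $\ln\rho/\ln r$ | bounds the loss |
| $r<\rho^2$ | $0$ | exponential gap |

As the wide-band antenna degrades, the exponent falls continuously from $1$ to $1/2$ and then jumps to $0$. Hence every value allowed by Theorem 4 occurs.

## 8 Conclusions and Discussion

For sensing models and coherent predictors, the maximum in the KL bound of [3] can be replaced by a mean exactly when a KL-dominant sensor exists. The same holds for the linear $L^1$ bound and $L^1$-dominance. Both conditions concern only the known local model.

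We have not classified models with state-dependent sensors or feedback to the external system. The exact exponent for a general sensor set in case 2 of Theorem 4 also remains open, as does the need for the logarithmic factors in Theorem 3.

## Appendix A: Proofs

Put $\Delta_\pi=\|P^\pi-\hat P^\pi\|_1$ for deterministic $\pi$. Conditioning on the seed shows that the true and approximate values of any policy differ by at most $\frac G2\max_\pi\Delta_\pi$. Applying this to a true optimal policy and to $\hat\pi^*$ gives

$$\mathrm{Loss}\le G\max_\pi\Delta_\pi.\tag{3}$$

Given $d^t$ and $a^t$, the next reading has law $I^tW_{a^t}$ under $P$ and $\hat I^tW_{a^t}$ under $\hat P$. Here the sensor at stage $h$ is the identity. Data processing, combined with telescoping for $L^1$ and the chain rule for KL, gives

$$\Delta_\mu\le h\varepsilon_1(\mu),\qquad D(P^\mu\|\hat P^\mu)\le h\varepsilon_{KL}(\mu).\tag{4}$$

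Two facts apply to all the lower bounds.

- Mean errors are affine under mixing of policies. It therefore suffices to bound their average over a family of instances for deterministic $\mu$.
- Under $\hat P$, the last source will be an independent fair bit, so $\hat\pi^*$ abstains almost surely. The law of $y^{1:n}$ under $P$ will be absolutely continuous with respect to its law under $\hat P$. Hence $\mathcal V^{\hat\pi^*}=\tau$.

### Proof of Lemma 1

Let $\pi_j$ follow $\pi$ through stage $j$ and use $\star$ at the later sensing stages. Then $\pi_0=\star$ and $\pi_n=\pi$.

To compare $\pi_j$ with $\pi_{j-1}$, fix all readings except $o^j$. This fixes the actions $a^t$ for $t\ne j$, which are the same for both policies. It also fixes the action $a$ that $\pi$ takes at stage $j$. Define

$$u(y)=\sum_{y^{1:h}:\,y^j=y}P(y^{1:h})\prod_{t\ne j}W_{a^t}(o^t|y^t),$$

and define $w$ in the same way from $Q$. As vectors indexed by $o^j$, the two laws are $(uW_a,wW_a)$ under $\pi_j$ and $(uW_\star,wW_\star)$ under $\pi_{j-1}$.

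Applying the hypothesis and summing over the fixed readings gives $\Phi(P^{\pi_j},Q^{\pi_j})\le\Phi(P^{\pi_{j-1}},Q^{\pi_{j-1}})$. Chain these inequalities over $j$. ∎

### Proof of Theorem 1

For (a), Lemma 1 with $\phi(u,w)=|u-w|$ gives $\Delta_\pi\le\Delta_\star$. Apply (3) and (4).

For (b), take $\phi(u,w)=u\ln(u/w)$. For nonzero vectors with normalizations $\bar u,\bar w$,

$$\Phi(uW_a,wW_a)=\|u\|_1D_a(\bar u\|\bar w)+\|u\|_1\ln(\|u\|_1/\|w\|_1).$$

If either vector is zero, the left side does not depend on $a$. So Lemma 1 applies, and Pinsker's inequality gives $\Delta_\pi^2\le2D(P^\star\|\hat P^\star)$. With (3) and (4), this is the first bound.

Next apply Lemma 1 to $P$ and $Q=(P+\hat P)/2$. Pinsker's inequality and $D\le\chi^2$ give

$$\frac{\Delta_\pi^2}{8}\le D(P^\pi\|Q^\pi)\le D(P^\star\|Q^\star)\le\sum_{o}\frac{(P^\star(o)-\hat P^\star(o))^2}{2(P^\star(o)+\hat P^\star(o))}.\tag{5}$$

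The last sum is at most $\Delta_\star/2$, which yields the second bound. ∎

### Proof of Lemma 2

Let $\Omega$ be the connected set of full-support distributions on $Y$. Define

$$\Omega_a=\{p\in\Omega:\ D_a(q\|p)\ge D_b(q\|p)\text{ for all }q,b\}.$$

By continuity, each $\Omega_a$ is closed in $\Omega$. We need a point outside all of them.

The function $D_a$ is the Bregman divergence of $F_a(q)=\sum_o(qW_a)_o\ln(qW_a)_o$. That is, for $p\in\Omega$,

$$D_a(q\|p)=F_a(q)-F_a(p)-\nabla F_a(p)\cdot(q-p).$$

If $p\in\Omega_a\cap\Omega_b$, then $D_a(\cdot\|p)=D_b(\cdot\|p)$, so $F_a-F_b$ is affine on the simplex. The two divergences then agree at every base point in $\Omega$, and $\Omega_a=\Omega_b$.

The finitely many closed sets $\Omega_a$ are thus pairwise equal or disjoint. If they covered $\Omega$, connectedness would force $\Omega_a=\Omega$ for some $a$. For fixed $q$, each $D_b(q\|\cdot)$ is continuous on the closed simplex with values in $[0,\infty]$. So $a$ would be KL-dominant, a contradiction. ∎

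### Proof of Theorem 2

**Step 1: an information gap.** Take $p$ and $q_v$ from Lemma 2. For $\lambda=2^{-j}<\min_yp(y)$, put

$$q_{v,1}=q_v,\qquad q_{v,0}=\frac{p-\lambda q_v}{1-\lambda}.$$

If $U\sim\mathrm{Bernoulli}(\lambda)$, then $\mathbb E\,q_{v,U}=p$. Since $q_{v,0}-p=O(\lambda)$,

$$J(v,a):=\mathbb E\,D_a(q_{v,U}\|p)=\lambda D_a(q_v\|p)+O(\lambda^2).$$

Fix $j$ so large that $\max_aJ(v,a)>J(v,v)$ for every $v$. For $v$ uniform on $A$,

$$J_-:=\max_a\mathbb E_vJ(v,a)\;<\;\mathbb E_v\max_aJ(v,a)=:J_+,$$

because each $a$ is strictly suboptimal when $v=a$. Fix numbers $J_-<J_0<J_1<J_+$.

**Step 2: the sources.** Let $\ell=\lceil nJ_0/\ln2\rceil$ and $M=2^\ell$. A key $k$ has the following independent uniform components:

- for each $t\le n$, an index $v_t\in A$, a matrix $B_t\in\mathbb F_2^{j\times\ell}$ and a vector $w_t\in\mathbb F_2^j$;
- a row $B_h\in\mathbb F_2^{1\times\ell}$ and a bit $w_h$.

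There are $2^{O(h^2)}$ keys. For $m\in\mathbb F_2^\ell$ let $U_t(m)=\mathbf 1[B_tm=w_t]$. These bits have mean $\lambda$ for $t\le n$ and mean $1/2$ for $t=h$. They are independent across stages. For $m\ne m'$, the words $U(m)$ and $U(m')$ and the sequence $v=(v_t)$ are mutually independent.

The law $P_k$ draws $m$ uniformly, emits $y^t\sim q_{v_t,U_t(m)}$ independently for $t\le n$, and sets $y^h=U_h(m)$.

**Step 3: the mean error is small.** Fix a deterministic $\mu$ and a stage $t$, and let $z=(o^{1:t-1},y^t)$. Write $P_k(z)$ and $\hat P(z)$ for its probabilities under $\mu$. The value $z$ determines the actions $a^{1:t-1}$, independently of the key. We have $P_k(z)=\hat P(z)\bar L(z)$, where $\bar L=M^{-1}\sum_mL_m$ and

$$L_m(z)=\frac{q_{v_t,U_t(m)}(y^t)}{p(y^t)}\prod_{i<t}\frac{(q_{v_i,U_i(m)}W_{a^i})(o^i)}{(pW_{a^i})(o^i)}.$$

For $t=h$, the first factor is replaced by $2\cdot\mathbf 1[y^h=U_h(m)]$. In both cases it has mean one over the key and is at most $K=1/\min_yp(y)$.

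For fixed $z$ and $m'\ne m$, we have $\mathbb E_k[L_{m'}\mid v,U(m)]=1$. Use conditional Jensen, followed by $\ln(1+x)\le x^s/s$ for $0<s\le1$:

$$\mathbb E_k[L_m\ln\bar L]\le\mathbb E_k[L_m\ln(1+L_m/M)]\le\frac{\mathbb E_kL_m^{1+s}}{sM^s}.\tag{6}$$

Summing over outputs with $(pW_a)(o)>0$, define

$$\psi_a(s)=\mathbb E_{v,U}\sum_o(q_{v,U}W_a)(o)^{1+s}(pW_a)(o)^{-s},\qquad\psi(s)=\max_a\psi_a(s).$$

Then $\psi_a(s)\ge1$, $\psi_a(0)=1$ and $\psi_a'(0)=\mathbb E_vJ(v,a)<J_0$. We can therefore fix $s\in(0,1]$ with $\psi(s)<e^{sJ_0}$.

For fixed $z$, the expectation $\mathbb E_kL_m(z)^{1+s}$ factors over stages. Multiply it by $\hat P(z)$ and sum over $y^t,o^{t-1},\dots,o^1$, in this order. The first sum contributes at most $K$. Each later sum contributes at most $\psi(s)$, whichever action the preceding readings select. Averaging (6) over $m$ gives

$$\mathbb E_k\sum_zP_k(z)\ln\frac{P_k(z)}{\hat P(z)}\le\frac Ks\big(\psi(s)e^{-sJ_0}\big)^n.\tag{7}$$

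By the chain rule, the divergence in (7) is at least $\mathbb E^\mu D(I^t\|\hat I^t)$. So the right side of (7) also bounds $\mathbb E_k\,\varepsilon_{KL}(\mu)$.

**Step 4: the true value is large.** Given $k$, play $a^t\in\arg\max_aJ(v_t,a)$ and compute, for each $m$,

$$\Lambda_m=\prod_{t\le n}\frac{(q_{v_t,U_t(m)}W_{a^t})(o^t)}{(pW_{a^t})(o^t)}.$$

If exactly one $m$ has $\Lambda_m\ge e^{nJ_1}$, guess $U_h(m)$. Otherwise guess $0$.

Average over the key as well as the episode. For the true $m$, the variable $\ln\Lambda_m$ is a sum of $n$ bounded i.i.d. terms with mean $J_+$. It exceeds $nJ_1$ with probability tending to one. For each $m'\ne m$,

$$\mathbb E[\Lambda_{m'}\mid m,v,U(m),o^{1:n}]=1.$$

By Markov's inequality and a union bound, some false $m'$ passes with probability at most $Me^{-nJ_1}\to0$.

Call $k$ *good* if $B_h\ne0$ and its guess is wrong with probability at most $1/32$. For large $h$, at least half of the keys are good. Let $\mathcal F_h$ be the family indexed by the good keys. Each member has $\mathcal V^*\ge15/16$, so its loss exceeds $1/2$. Restricting to good keys at most doubles the bound (7), which proves the second claim. ∎

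### Proof of Corollary 1

Uniform exploration amounts to always using the sensor $\bar W(a,o|y)=W_a(o|y)/|A|$, whose divergence is the average of the $D_a$. If every sensor is KL-dominant, all $D_a$ coincide. Then $\bar W$ is KL-dominant too, and the proof of Theorem 1(b) applies to it.

Otherwise, by continuity, the numbers $D_a(q\|p)$ are not all equal for some $q$ and some full-support $p$. Repeat the proof of Theorem 2 with $q_v=q$ for all $v$. In defining $J_-$ and $\psi$, replace the maximum over $a$ by the average, which gives the corresponding quantities for $\bar W$. For small $\lambda$ we again have $J_-<J_+$, and the remaining steps are unchanged. ∎

### Proof of Theorem 3

A *gadget* of length $b$ consists of a random key $k$ and laws $P_{k,0},P_{k,1}$ on $Y^b$ that encode a secret bit. All $b$ sources are read through the sensors. A gadget has two parameters.

- Its *error* is at most $\delta$ if, for every key, some policy and guessing rule recover each value of the secret with probability at least $1-\delta$.
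- Its *leak* is $\eta=\max_\mu\mathbb E_k\frac12\|P^\mu_{k,0}-P^\mu_{k,1}\|_1$, the maximum being over deterministic policies.

**Base gadget.** Apply Theorem 2 at a fixed large horizon $h_0=b+1$. Draw a uniform good key, and condition $P_k$ on the last bit, which is fair because $B_{h_0}\neq0$. The error is at most $1/16$. The leak equals the largest key-averaged $L^1$ influence error at the last stage. It is therefore at most $\sqrt{2h_0e^{-ch_0}}\le1/4$.

**Two operations.** Concatenate $j$ copies of a gadget with independent keys. Under a deterministic policy, the probability of the readings given the secrets is a product over copies. The policy used in each copy depends only on earlier readings.

*Repetition* gives all copies the same secret. Majority voting has error at most $(4\delta)^{j/2}$. For the leak, write total variation as one minus the sum of pointwise minima. The minimum of two products is at least the product of the minima. Averaging over the keys and summing backwards over the copies gives $1-\eta'\ge(1-\eta)^j$.

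*Parity* gives the copies uniform secrets, conditioned on their sum modulo 2 being the new secret. The error is at most $j\delta$. Half the difference of the two new laws is the product of the half-differences for the copies. Taking absolute values, averaging and summing backwards gives $\eta'\le\eta^j$.

**Amplification.** Let $j'=\lceil\log_2(8h)\rceil$, and let $j$ be the least integer with $(3/2)^j\ge16\ln(2j')$. Apply the following operations in order, where $b'$ is the length after the third.

| Operation | Copies | Error at most | Leak at most |
|---|---|---|---|
| repetition | $j$ | $2^{-j}$ | $1-(3/4)^j$ |
| parity | $2^{j-4}$ | $1/16$ | $\exp(-(3/2)^j/16)\le1/(2j')$ |
| repetition | $j'$ | $1/(8h)$ | $1/2$ |
| parity | $\lfloor n/b'\rfloor$ | $1/8$ | $2^{-\lfloor n/b'\rfloor}$ |

Since $\ln2/\ln(3/2)<2$, we have $b'=bj2^{j-4}j'=O(\ln h\,(\ln\ln h)^2)$. Pad the result to length $n$ with a constant symbol.

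**The two laws.** Both $P$ and $\hat P$ draw a fair secret and run this gadget. Under $P$ the last source is the secret. Under $\hat P$ it is an independent fair bit. For every key, $\mathcal V^*\ge3/4$, so the loss is at least $1/2$.

The influences agree before stage $h$. At stage $h$, the divergence of a bit from a fair bit is at most their $L^1$ distance. Hence $\mathbb E_k\,h\varepsilon_{KL}(\mu)\le2^{-\lfloor n/b'\rfloor}$, and some key achieves this bound.

For a fixed key, each base law needs at most $|Y|^b$ hidden states. Repetition reuses them. Each parity operation stores a running sum and the current secret, and the final law stores one more bit. So $S=32|Y|^b$ suffices. ∎

### Proof of Theorem 4

Theorem 1 gives the lower bounds on $\theta^*$ in cases 1 and 2. Case 3 follows from Theorem 2 and $\varepsilon_1\le\sqrt{2\varepsilon_{KL}}$. For the remaining claims, let $\hat P$ be uniform on $Y^n\times\{0,1\}$.

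To see that $\theta^*\le1$, change only the last bit, giving it the law $(\frac12+\tau,\frac12-\tau)$. The $\tau$-bet then has loss $\tau$, and $h\varepsilon_1(\mu)=2\tau$ for every $\mu$. Let $\tau\to0$ with $h$ fixed.

Now suppose no sensor is $L^1$-dominant. For each $v\in A$ choose $f_v$ with $\max_a\|f_vW_a\|_1>\|f_vW_v\|_1$. Rescale these vectors so that all the maxima equal one number $\beta\in(0,1)$ and $|f_v(y)|\le1/|Y|$. For uniform $v$,

$$0<\gamma:=\max_a\mathbb E_v\|f_vW_a\|_1<\beta.$$

For a sequence $v_{1:n}$ and $\sigma\in\{0,1\}$, define

$$P(y^{1:n},\sigma)=\frac12\Big(|Y|^{-n}+(-1)^\sigma\prod_{t\le n}f_{v_t}(y^t)\Big).$$

This is a probability law, and its first $n$ sources are uniform. Only stage $h$ contributes to the mean error, so for deterministic $\mu$,

$$h\varepsilon_1(\mu)=\sum_{o^{1:n}}|P^\mu(o^{1:n},0)-P^\mu(o^{1:n},1)|=\sum_{o^{1:n}}\prod_{t\le n}|(f_{v_t}W_{a^t})(o^t)|.\tag{8}$$

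Average over independent uniform $v_t$ and sum backwards. The result is at most $\gamma^n$.

The middle expression in (8) is also the value of sensing with $\mu$ and guessing optimally. Using the best sensor for each $v_t$ gives $\mathcal V^*\ge\beta^n$. Thus, with $\tau=\beta^n/2$, every $\mu$ admits a $P$ with

$$\mathrm{Loss}\ge\beta^n/2,\qquad h\varepsilon_1(\mu)\le\gamma^n.\tag{9}$$

Letting $n\to\infty$ gives $\theta^*\le\ln\beta/\ln\gamma<1$. ∎

### Proof of Theorem 5

(a) For $Q\in\mathcal F$ put $H^2(Q)=\sum_o\big(\sqrt{P^\star(o)}-\sqrt{Q^\star(o)}\big)^2$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $Q$ is at least that of $P$ with probability at most $(1-H^2(Q)/2)^N$.

A union bound gives $H^2(\hat P)\le2\ln(|\mathcal F|/\delta)/N$ with probability at least $1-\delta$. The last sum in (5) is at most $H^2(\hat P)$, so (3) proves the claim.

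(b) Append one episode in which the learner's output policy is executed. Compare the law of the whole interaction under $P_k$ with its law under the reference $\hat P$ of Theorem 2. By telescoping, their $L^1$ distance is at most

$$\sum_{i=1}^{N+1}\mathbb E_{\hat P}\|P_k^{\mu_i}-\hat P^{\mu_i}\|_1,$$

where $\mu_i$ is the policy of episode $i$, conditioned on its seed.

Under $\hat P$, the law of $\mu_i$ does not depend on $k$. By (4), Pinsker's inequality and Theorem 2, each term averages to at most $\sqrt{2he^{-ch}}$ over good keys.

The last return lies in $[-1,1]$ and has mean at most $1/4$ under $\hat P$. For some good key, its mean under $P_k$ is therefore at most $\frac14+(N+1)\sqrt{2he^{-ch}}$. The optimal value for that key exceeds $3/4$. ∎

### Proof of Lemma 3

By continuity and homogeneity, we may assume $\alpha>1$ and

$$u+w=(1+\kappa,1-\kappa),\qquad u-w=(\sigma+\delta,\sigma-\delta),\qquad|\kappa|<1.$$

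Define

$$F(x)=|\sigma+x\delta|^\alpha(1+x\kappa)^{1-\alpha},\qquad E(x)=F(x)+F(-x)-2F(0).$$

The two sides of the claimed inequality are $2F(0)+E(\rho)$ and $2F(0)+\rho^\alpha E(1)$. It suffices to show that $E(x)/x^\alpha$ is nondecreasing, that is, $xE'(x)\ge\alpha E(x)$ on $(0,1]$.

Put $g(z)=\operatorname{sgn}(z)|z|^{\alpha-1}$ and $z(x)=(\sigma+x\delta)/(1+x\kappa)$. Differentiation gives

$$xF'(x)-\alpha F(x)=-\alpha\sigma g(z(x))-(\alpha-1)x\kappa|z(x)|^\alpha.\tag{10}$$

Fix $x$ and write $z(\pm x)=z_0\pm\xi$. Then $\sigma=z_0+x\kappa\xi$. Set

$$m(s)=\tfrac12\big(g(z_0+s)+g(z_0-s)\big),\qquad\bar m=\int_0^1m(s\xi)\,ds.$$

We have $|z_0+\xi|^\alpha-|z_0-\xi|^\alpha=2\alpha\xi\bar m$. Adding (10) at $x$ and $-x$ therefore yields

$$\frac{xE'(x)-\alpha E(x)}{2\alpha}=|\sigma|^\alpha-\sigma m(\xi)-(\alpha-1)(\sigma-z_0)\bar m.\tag{11}$$

The right side is unchanged when both $\sigma$ and $z_0$ change sign, so assume $z_0\ge0$. Then $m$ is continuous, even and nonnegative. It is nonincreasing on $[0,\infty)$, because $\alpha\le2$ gives

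$$m'(s)=\tfrac{\alpha-1}2\big(|z_0+s|^{\alpha-2}-|z_0-s|^{\alpha-2}\big)\le0\qquad(s>0,\ s\ne z_0).$$

Hence $0\le m(\xi)\le\bar m\le z_0^{\alpha-1}$.

If $\sigma<0$, all three terms on the right of (11) are nonnegative. If $\sigma\ge0$, then

$$\sigma m(\xi)+(\alpha-1)(\sigma-z_0)\bar m\le\alpha\sigma\bar m-(\alpha-1)\bar m^{\alpha/(\alpha-1)}\le\sigma^\alpha,$$

where the last step is Young's inequality. So (11) is nonnegative in both cases. ∎

### Proof of Theorem 6

The summand of $\Phi_\alpha$ is convex and positively homogeneous, so merging outputs cannot increase $\Phi_\alpha$. Discarding the other bit turns $\star$ into the erasure channel $\mathsf E$ on bit $i$. Lemma 3, applied to the marginals on that bit, therefore verifies the hypothesis of Lemma 1. Together with Hölder's inequality, this gives

$$2^{1-\alpha}\Delta_\pi^\alpha\le\Phi_\alpha(P^\pi,\hat P^\pi)\le\Phi_\alpha(P^\star,\hat P^\star)\le\Delta_\star.$$

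The upper bound follows from (3), (4) and $2^{1-1/\alpha}\le\sqrt2$.

For the lower bound, use the construction in the proof of Theorem 4 with $v$ uniform on $\{1,2\}$ and $f_v(y)=(-1)^{y_v}/4$, where $y_v$ is bit $v$ of $y$. Then

$$\|f_vW_v\|_1=\rho,\qquad\|f_vW_{3-v}\|_1=0,\qquad\|f_vW_\star\|_1=r.$$

Thus $\beta=\rho$. Also $\gamma=\max(\rho/2,r)=r$, since $r\ge\rho^2\ge\rho/2$. Now (9) is the claimed lower bound, and the two bounds together give $\theta^*=1/\alpha$. Taking $\alpha=1$ shows that the middle row meets the first.

Since $\theta^*>0$ in this range, Theorem 4 shows that a KL-dominant sensor exists. It must be $\star$, because each narrow-band antenna ignores one bit. Theorem 1(b) then gives the cross entropy bound.

If $r\ge\rho$, antenna $i$ can be simulated from $\star$. Keep a received bit $i$ with probability $\rho/r$, and in all other cases output a fair bit. So $\star$ is dominant in both senses.

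Finally, let $r<\rho^2$. Take $p$ uniform and $q=p+\eta f_i$ with $\eta\to0$. Then

$$D_i(q\|p)=\tfrac12\rho^2\eta^2+O(\eta^4),\qquad D_\star(q\|p)=\tfrac12r\eta^2+O(\eta^4),\qquad D_{3-i}(q\|p)=0.$$

Using both values of $i$ shows that no sensor is KL-dominant. Theorems 2 and 4 give the last row. ∎
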